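\documentclass[10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Oset}{\mathcal{O}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\tends}{\rightsquigarrow}

\begin{document}
\title{Continuous Approximations of Inelastic Impact Dynamics via Second-Order Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safety filters built from first-order \emph{Control Barrier Functions} (CBFs) are known to approach projected dynamical systems as their gain grows. Position constraints on robots and vehicles call for \emph{second-order} CBFs, whose corrections are unbounded in the gain. We identify their high-gain limit as Moreau's \emph{perfectly inelastic impact dynamics}, in the metric of the filter's quadratic program. We allow nonlinear dynamics and several constraints, and assume linearly independent active gradients, a fixed ratio between the two gains, and no input bounds. For analytic data, convergence holds for all sequences of initial states with an admissible limit \emph{if and only if} the safe set has no obtuse corner. For arbitrary corners and Lipschitz data, it holds along every motion whose impacts close one contact at a time and whose contacts are nondegenerate, even through Zeno accumulations. Stability transfers exactly: a strictly complementary equilibrium that is asymptotically stable along its active constraints attracts a neighborhood independent of the (large) gain. For large gains it also attracts any compact set from which such impact motions converge to it.
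\end{abstract}

\section{Introduction}
\emph{Control Barrier Functions} (CBFs) keep a system in a safe set $\Sset$ by passing the nominal dynamics through a Quadratic Program (QP) \cite{ames}. A gain $\alpha$ decides how late this filter intervenes, and designers raise it to reduce conservatism. Delimpaltadakis, Cort\'es and Heemels \cite{dch} determined where this leads for a constraint of relative degree one. As $\alpha\to\infty$, the filtered trajectories converge to those of a \emph{Projected Dynamical System} (PDS) \cite{nagurney}. The PDS is thus a gain-free model of the filter, and the filter is a continuous implementation of the PDS.

Collision avoidance, joint limits and inter-vehicle spacing fall outside that theory. They constrain positions, whereas the input is a force. They are handled by \emph{second-order} CBFs \cite{nguyen,xiao}, usually with many constraints in one QP. Such a filter brakes with a force of order $\alpha$ during a time of order $1/\alpha$. Its vector field is therefore not a small perturbation of a locally bounded differential inclusion, which is the mechanism behind \cite{dch}. Limit trajectories jump, and the question is which jump the QP selects when several constraints interact.

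In this work, we show that the counterpart of the PDS is \emph{Moreau's inelastic impact dynamics} \cite{moreau}, a basic model of nonsmooth mechanics. A PDS projects the vector field onto the tangent cone of $\Sset$. Moreau's dynamics projects the velocity, which is now part of the state. We determine when this limit is attained, and use it to prove stability of the filtered system at finite gain.

\subsection*{Contributions}
We consider nonlinear interconnections with finitely many constraints, whose active gradients are linearly independent. The two CBF gains grow at a fixed ratio, and inputs are unconstrained.
\begin{enumerate}
\item Limits of bounded CBF trajectories obey Moreau's law at every non-obtuse corner. They also obey it at an arbitrary corner, if one contact closes while the others carry positive forces (Prop.~\ref{prop:limits}).
\item CBF trajectories converge to every \emph{tame} Moreau motion (Thm.~\ref{thm:convergence}). Tameness is a local nondegeneracy or uniqueness condition, and it permits infinitely many impacts in finite time. For analytic data, convergence for all sequences of initial states with an admissible limit is equivalent to the absence of obtuse corners (Cor.~\ref{cor:iff}).
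\item A strictly complementary equilibrium that is asymptotically stable along its active constraints attracts a neighborhood that does not shrink as $\alpha\to\infty$. For large $\alpha$, it attracts every compact set from which tame motions converge to it, and positions are then approximated uniformly on $[0,\infty)$ (Thm.~\ref{thm:stability}). For damped mechanical systems filtered in the inertia metric, an energy condition replaces tameness (Cor.~\ref{cor:mechanical}).
\end{enumerate}

\subsection*{Related work}
The relation between first-order CBFs and PDSs was developed in \cite{allibhoy,dh,dch}, and anti-windup approximations of PDSs appear in \cite{hauswirth}. The closest work, \cite{dch}, treats one constraint on finite horizons and deduces practical stability. Stability of high-order filters has been studied through minimum-phase conditions \cite{choi} and, for linear systems with affine constraints, through spectra and common quadratic Lyapunov functions \cite{mestres,mousavi,lawan}. The local statement in Thm.~\ref{thm:stability} is in the spirit of these works. The gain-independent region of attraction is the new part. Links between constrained optimization algorithms and nonsmooth mechanics are used in \cite{muehlebach}.

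For Moreau's dynamics, convergence of time-stepping schemes was proved in \cite{marques,maury} for one constraint and in \cite{paoli2010,bernicot} for several. The non-obtuse condition, and the sensitivity to the order of impacts when it fails, are known from Paoli's work on continuous dependence \cite{paoli2005}. Uniqueness for analytic data is due to Ballard \cite{ballard}. Paoli and Schatzman \cite{ps} obtained Moreau's rule at a planar corner from an overdamped penalty model, whose trajectories leave $\Sset$. The dynamics studied here is instead a locally Lipschitz feedback that never violates the constraints. It can be read as a unilateral form of Baumgarte's stabilization \cite{baumgarte}. We know of no earlier theorem on its high-gain limit.

Two proof devices are borrowed. The relative energy in Lemma~\ref{lem:relative} follows uniqueness arguments such as that of \cite{ballard}. The arc-length parametrization in Lemma~\ref{lem:capture} comes from rate-independent systems \cite{efendiev}. That lemma is a finite-gain counterpart of finite-time settling at Zeno equilibria \cite{or}.

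\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^n_+$ for the symmetric positive-definite matrices, and $\|v\|_P^2=v^\top Pv$. Vector inequalities are componentwise, and $0\le a\perp b\ge0$ means that $a,b\ge0$ and $a^\top b=0$. Index sets used as subscripts select components, columns or submatrices. A condition indexed by the empty set is vacuous. Left limits are denoted by $v(t^-)$.

\subsection{Constraint sets}
Given $h=(h_1,\dots,h_p):\real^n\to\real^p$ and a metric $P:\real^n\to\mathbb S^n_+$, let
\[
\Sset=\{q\mid h(q)\ge0\},\quad I(q)=\{i\mid h_i(q)=0\},\quad N=[\nabla h_1\ \cdots\ \nabla h_p],\quad G=N^\top P^{-1}N .
\]
\begin{assumption}\label{as:h}
The map $h$ is twice differentiable, and its second derivatives and $P$ are locally Lipschitz. For each $q\in\Sset$, the vectors $\nabla h_i(q)$, $i\in I(q)$, are linearly independent.
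\end{assumption}
The tangent cone is then $T_\Sset(q)=\{v\mid N_{I(q)}^\top(q)v\ge0\}$. Let $\Pi^P_\Sset(q,v)$ be the projection of $v$ onto it in the norm $\|\cdot\|_{P(q)}$. With $I=I(q)$, the optimality conditions read
\begin{equation}\label{eq:impulse}
\Pi^P_\Sset(q,v)=v+P^{-1}N_I\Lambda^*,\qquad 0\le\Lambda^*\perp V^*:=N_I^\top v+G_{II}\Lambda^*\ge0 .
\end{equation}
\begin{definition}[Obtuse corner]
A point $q\in\Sset$ is an \emph{obtuse corner} if $G_{ij}(q)>0$ for some distinct $i,j\in I(q)$. The closure of the set of obtuse corners is denoted by $\Oset$.
\end{definition}

\section{Background on Impact Dynamics and Second-Order Control Barrier Functions}
Both models modify a nominal interconnection with state $x=(\zeta,q,v)\in\real^m\times\real^n\times\real^n$:
\begin{equation}\label{eq:nominal}
\dot\zeta=g(x),\qquad\dot q=v,\qquad\dot v=f(x).
\end{equation}
Here $\zeta$ collects the states on which the filter does not act, and may be absent.
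\begin{assumption}\label{as:f}
The maps $f$ and $g$ are locally Lipschitz.
\end{assumption}
Assumptions \ref{as:h} and \ref{as:f} are in force throughout. We denote the gaps, their rates and their nominal accelerations by
\[
H=h(q),\qquad V=N^\top(q)v,\qquad b_i(x)=\nabla h_i^\top(q)f(x)+v^\top\nabla^2h_i(q)v .
\]
The set of \emph{admissible} states is $\Xset=\{x\mid q\in\Sset,\ v\in T_\Sset(q)\}$.

\subsection{Inelastic impact dynamics}
\begin{definition}[Motions]
Let $x_0=(\zeta_0,q_0,v_0)$ with $q_0\in\Sset$. A \emph{constrained motion} from $x_0$ on $[0,T)$ is a function $x=(\zeta,q,v)$ with the following properties. The components $\zeta,q$ are locally Lipschitz and start at $\zeta_0,q_0$, and $q(t)\in\Sset$. The velocity $v$ is right-continuous and of locally bounded variation, with $v(0^-):=v_0$. Finally,
\begin{equation}\label{eq:mdi}
\dot\zeta=g(x),\quad\dot q=v\quad\text{a.e.},\qquad dv=f(x)\,dt+P^{-1}(q)N(q)\,d\Lambda ,
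\end{equation}
where each $\Lambda_i$ is a nonnegative Radon measure concentrated on $\{t\mid h_i(q(t))=0\}$. It is a \emph{Moreau motion} if, for all $t$,
\begin{equation}\label{eq:law}
v(t)=\Pi^P_\Sset\big(q(t),v(t^-)\big).
\end{equation}
\end{definition}
Times with $v(t)\ne v(t^-)$ are \emph{impact times}. By Assumption \ref{as:h}, they are the atoms of $\Lambda$. Since $v(t)$ is the right derivative of $q$, it always lies in $T_\Sset(q(t))$.

For an index set $J$, define the \emph{contact forces} $\ell^J=-G_{JJ}^{-1}b_J$ wherever $G_{JJ}$ is invertible. If $I(q(t))=J$ on an open interval, then $V_J=0$ there, and \eqref{eq:mdi} reduces to the \emph{sliding dynamics}
\begin{equation}\label{eq:sliding}
\dot\zeta=g(x),\qquad\dot q=v,\qquad\dot v=f(x)+P^{-1}N_J\,\ell^J(x).
\end{equation}
This locally Lipschitz system leaves $\Mset_J=\{x\mid H_J=0,\ V_J=0\}$ invariant.

\begin{theorem}[Ballard \cite{ballard}]\label{thm:ballard}
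Let $f,g,h,P$ be real-analytic. Every $x_0\in\Xset$ has a maximal Moreau motion, and every Moreau motion from $x_0$ is a restriction of it.
\end{theorem}
The systems in \cite{ballard} have no $\zeta$. To apply that result, regard $\zeta$ as the velocity of additional unconstrained coordinates and use the metric $\mathrm{diag}(\mathrm{Id},P)$.

\subsection{Second-order CBF-based dynamics}
The second-order CBF condition with gains $a_1,a_2>0$ is $(\frac{d}{dt}+a_1)(\frac{d}{dt}+a_2)h_i\ge0$ \cite{nguyen,xiao}. Set $\alpha=\sqrt{a_1a_2}$ and $\kappa=(a_1+a_2)/\alpha\ge2$. We keep $\kappa$ fixed. The \emph{CBF-based dynamics} is
\begin{equation}\label{eq:cbf}
\dot\zeta=g(x),\quad\dot q=v,\quad
\dot v=\left\{\begin{aligned}&\operatorname*{arg\,min}_\mu\ \|\mu-f(x)\|^2_{P(q)}\\
&\ \mathrm{s.t.}\ \ \nabla h_i^\top\mu+v^\top\nabla^2h_i\,v+\kappa\alpha V_i+\alpha^2H_i\ge0,\quad i=1,\dots,p .\end{aligned}\right.
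\end{equation}
In terms of a multiplier $\lambda\in\real^p$, this reads
\begin{equation}\label{eq:kkt}
\dot v=f+P^{-1}N\lambda,\qquad\dot V=G\lambda+b,\qquad0\le\lambda\perp G\lambda+b+\kappa\alpha V+\alpha^2H\ge0 .
\end{equation}
Lemma \ref{lem:qp} shows that \eqref{eq:cbf} is well defined and locally Lipschitz around any bounded set of states with $q\in\Sset$, once $\alpha$ is large. The vector $\psi=V+\alpha H$ satisfies $\dot H=-\alpha H+\psi$ and $\dot\psi\ge(\kappa-2)\alpha^2H-(\kappa-1)\alpha\psi$. Hence
\[
\Cset_\alpha=\{x\mid H\ge0,\ V+\alpha H\ge0\}
\]
is forward invariant. \emph{Solutions of \eqref{eq:cbf} are always taken in $\Cset_\alpha$}, and stability is relative to this set. Each $x\in\Xset$ belongs to $\Cset_\alpha$ for all large $\alpha$.

\section{The relationship between impact dynamics and CBF-based dynamics}
We first describe all limits of \eqref{eq:cbf}. We then prove convergence to a given motion, and finally turn to stability. All proofs are in Section \ref{sec:proofs}.

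Continuous velocities cannot converge uniformly across a jump. We therefore write $x_k\tends x$ on $[0,T)$ if $(\zeta_k,q_k)\to(\zeta,q)$ uniformly on compact subsets of $[0,T)$, and $v_k\to v$ uniformly on compact subsets that contain no impact time of $x$.

\subsection{The impact law selected by the filter}
\begin{definition}[Simple contact]
A constrained motion has a \emph{simple contact} at $t>0$ if there are $J$, $j\notin J$ and $\delta>0$ such that $I(q(s))=J$ for $s\in(t-\delta,t)$, $I(q(t))=J\cup\{j\}$, and $\ell^J(x(t^-))>0$.
\end{definition}

\begin{proposition}\label{prop:limits}
Let $\alpha_k\to\infty$, and let $x_k$ be uniformly bounded solutions of \eqref{eq:cbf} on $[0,T]$ with $\alpha=\alpha_k$. Then a subsequence satisfies $x_k(0)\to x_0$ and $x_k\tends x$ on $[0,T)$, where $x$ is a constrained motion from $x_0$. Every such limit satisfies \eqref{eq:law} at each $t\in[0,T)$ for which one of the following holds:
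\begin{enumerate}
\item[(a)] $v(t^-)\in T_\Sset(q(t))$;
\item[(b)] $t>0$ and $q(t)$ is not an obtuse corner;
\item[(c)] $x$ has a simple contact at $t$.
\end{enumerate}
In particular, if $\Oset=\emptyset$ and $x_0\in\Xset$, every limit is a Moreau motion.
\end{proposition}
In (b), any number of contacts may close at once, and impacts may accumulate. In (c), the angles are arbitrary, and the impact may release or load any of the existing contacts. Neither outcome depends on $\kappa$.

\subsection{Trajectories of CBF-based dynamics converge to Moreau motions}
\begin{definition}[Regular and tame motions]\label{def:tame}
A Moreau motion from $x_0\in\Xset$ is \emph{regular} at $t$ if:
\begin{enumerate}
\item[(R1)] either $t$ is not an impact time, or the motion has a simple contact at $t$;
\item[(R2)] there are $J$ and $\delta>0$ such that $I(q(s))=J$ for $s\in(t,t+\delta)$, $\ell^J(x(t))>0$, and $h_i(q(\cdot))$ is nondecreasing on $[t,t+\delta)$ for all $i\in I(q(t))$.
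\end{enumerate}
It is \emph{tame} if, at each $t$, either it is regular, or $q(t)\notin\Oset$ and every Moreau motion that agrees with it on $[0,t]$ also agrees with it slightly beyond $t$.
\end{definition}
The number $\delta$ may depend on $t$, so Zeno motions are allowed. For analytic data, Thm.~\ref{thm:ballard} shows that regularity only has to be checked when $q(t)\in\Oset$.

\begin{theorem}\label{thm:convergence}
Let $x$ be a tame Moreau motion on $[0,T)$ from $x_0\in\Xset$. Let $\alpha_k\to\infty$, and let $x_k$ solve \eqref{eq:cbf} with $\alpha=\alpha_k$ and $x_k(0)\to x_0$. Then, for each $T'<T$, the solution $x_k$ exists on $[0,T']$ for large $k$, and $x_k\tends x$ on $[0,T)$.
\end{theorem}
Boundedness of the $x_k$ is not assumed. The next result shows that some restriction at obtuse corners is necessary.

\begin{corollary}\label{cor:iff}
Let $f,g,h,P$ be real-analytic. The following are equivalent:
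\begin{enumerate}
\item $\Sset$ has no obtuse corner.
\item Whenever $\alpha_k\to\infty$ and $x_k(0)\to x_0\in\Xset$, the solutions of \eqref{eq:cbf} satisfy $x_k\tends x$, where $x$ is the maximal Moreau motion from $x_0$.
\end{enumerate}
\end{corollary}

\begin{remark}[Underactuation]
Suppose that the filter can only add $B(q)u$ to $\dot v$, with $B$ locally Lipschitz, and minimizes $\|u\|^2$. Then \eqref{eq:kkt} holds with $W=BB^\top$ in place of $P^{-1}$. Assume that $N_I^\top WN_I$ is invertible for $I=I(q)$ at each $q\in\Sset$. Near such a point, add to $W$ the orthogonal projector onto $\ker N_I^\top$, and glue these matrices by a partition of unity. This gives a positive-definite $P^{-1}$ with $P^{-1}\nabla h_i=W\nabla h_i$ near the $i$-th face. By Lemma \ref{lem:qp}, the two filters agree on bounded sets for large $\alpha$. Hence Prop.~\ref{prop:limits} and Thms.~\ref{thm:convergence} and \ref{thm:stability} cover this case. \hfill$\blacksquare$
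\end{remark}

\subsection{Exact transfer of stability}
Let $x_*=(\zeta_*,q_*,0)$ with $q_*\in\Sset$, and set $J=I(q_*)$. We call $x_*$ a \emph{strictly complementary equilibrium} if it is an equilibrium of \eqref{eq:sliding} and $\ell^J(x_*)>0$. This includes interior equilibria of \eqref{eq:nominal}, for which $J=\emptyset$.

\begin{theorem}\label{thm:stability}
Let $x_*$ be a strictly complementary equilibrium. For all large $\alpha$, it is asymptotically stable for \eqref{eq:cbf} if and only if it is asymptotically stable for \eqref{eq:sliding} on $\Mset_J$. In that case, the following hold:
\begin{enumerate}
\item For each $\epsilon>0$ there are $\eta,\alpha'>0$ such that, for all $\alpha\ge\alpha'$, every solution of \eqref{eq:cbf} with $\|x(0)-x_*\|\le\eta$ stays within $\epsilon$ of $x_*$ and converges to $x_*$.
\item Let $\Kset\subset\Xset$ be compact, and suppose that each of its points starts a tame Moreau motion on $[0,\infty)$ that converges to $x_*$. Then, for all large $\alpha$, every solution of \eqref{eq:cbf} from $\Kset\cap\Cset_\alpha$ converges to $x_*$. For $x_0\in\Kset$, the convergence of $(\zeta_k,q_k)$ in Thm.~\ref{thm:convergence} is uniform on $[0,\infty)$.
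\end{enumerate}
\end{theorem}
The neighborhood of $x_*$ on which all constraints in $J$ remain tight has size $1/\alpha^2$ in $H_J$ and $1/\alpha$ in $V_J$. An analysis of that mode alone therefore gives a vanishing region of attraction. Statement 1 controls the switching outside this neighborhood, for any corner geometry.

\section{Examples}
\subsection{Vehicle platoons}
Take $h_i=q_i-q_{i+1}-d$ for $i<n$, and $P=\mathrm{diag}(m_1,\dots,m_n)$. The only nonzero off-diagonal entries of $G$ are $G_{i,i+1}=G_{i+1,i}=-1/m_{i+1}$, so $\Oset=\emptyset$. By Cor.~\ref{cor:iff}, under any analytic nominal controller, the filtered platoon converges to a chain of bodies with masses $m_i$ that collide inelastically. Simultaneous collisions are included.

\subsection{A Zeno motion at an obtuse corner}
Take $n=2$, $P=\mathrm{Id}$, $f=(0,-1)$ and $h_{1,2}=q_2\cos\theta\mp q_1\sin\theta$, with $0<\theta<\pi/4$. The vertex is obtuse, since $G_{12}=\cos2\theta$. The contact force is $\cos\theta$ on a single face. At the vertex, both forces equal $\cos\theta/(1+\cos2\theta)$.

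Consider a motion from the interior whose first contact is not the vertex. It lands on a face and then slides back and forth through the vertex. Each passage is a simple contact and multiplies the speed by $\cos2\theta$. The times between passages decrease geometrically, so the motion comes to rest in finite time after infinitely many impacts. It is regular at all times, including the accumulation time. Thms.~\ref{thm:convergence} and \ref{thm:stability} give uniform convergence of positions on $[0,\infty)$.

\subsection{Damped mechanical systems}
Consider a robot with inertia matrix $M(q)$, controlled by damping and a shaped potential $U$. With $P=M$, it satisfies the two structural hypotheses on $f$ below.

\begin{corollary}\label{cor:mechanical}
Let $\zeta$ be absent and $U$ be continuously differentiable. Suppose that $f(q,0)=-P^{-1}\nabla U$, and that $\mathcal E=\frac12\|v\|^2_{P(q)}+U(q)$ satisfies $\dot{\mathcal E}\le-c\|v\|^2$ along \eqref{eq:nominal}, with $c>0$. Suppose that $\{q\in\Sset\mid U(q)\le e\}$ is compact and contains exactly one Karush--Kuhn--Tucker (KKT) point $q_*$ of $\min_\Sset U$, whose active multipliers are positive. Then, for each $e'<e$ and all large $\alpha$, every solution of \eqref{eq:cbf} with $\mathcal E(x(0))\le e'$ converges to $(q_*,0)$.
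\end{corollary}
No condition on angles or on uniqueness is needed here, but the metric matters. Minimizing the Euclidean norm of the torque correction corresponds to $P=M^2$. An impact with impulse $\Lambda$ on a face with normal $\nu$ then changes the kinetic energy by
\[
\Lambda\,\nu^\top M^{-1}v^+-\tfrac12\Lambda^2\nu^\top M^{-3}\nu ,
\]
where the outgoing velocity satisfies $\nu^\top v^+=0$. Unless $\nu$ is an eigenvector of $M$, this is positive for suitable $v^+$ and small $\Lambda$. Such a filter injects energy however large its gain is.

\section{Conclusion}
Second-order CBF filters approximate inelastic impact dynamics along all tame motions. For analytic data, this covers every motion when the safe set has no obtuse corner. At strictly complementary equilibria, the impact model certifies exact convergence of the filtered system at finite gain. We have not described the limits at irregular obtuse impacts, shown that regularity is generic, or estimated the required gain. These questions remain open here.

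\section{Technical results and proofs}\label{sec:proofs}
The letters $C,c$ denote positive constants, independent of $\alpha$ and $k$, that may change between occurrences. A constraint of the QP is \emph{tight} if it holds with equality at the minimizer. We use the following standard fact \cite{robinson}. If the tight constraints of a strictly convex QP are linearly independent, then its minimizer and multiplier are unique and locally Lipschitz in the data.

Near $q_0\in\Sset$, we may take the functions $h_i$, $i\in I(q_0)$, as part of a coordinate system $\Phi$. This replaces $f$ by $D\Phi f+D^2\Phi[v,v]$ and $P^{-1}$ by $D\Phi P^{-1}D\Phi^\top$, both locally Lipschitz. It leaves $H,V,G,b,\lambda$ unchanged and makes $N_{I(q_0)}$ constant. We call these \emph{flat coordinates}.

\subsection{Estimates that are uniform in the gain}
\begin{lemma}\label{lem:qp}
For each $R$ there are $\alpha_0,C$ such that the following hold for $\alpha\ge\alpha_0$, $q\in\Sset$ and $\|x\|\le R$. The QP in \eqref{eq:cbf} is feasible, and $\lambda$ is unique and Lipschitz near $x$. Moreover,
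\begin{equation}\label{eq:basic}
\|\lambda\|\le C\alpha,\qquad\lambda^\top V\le C/\alpha,\qquad H_i\le C/\alpha\ \text{ for each tight constraint }i .
\end{equation}
Along solutions that remain in this set,
\begin{equation}\label{eq:energy}
\frac{d}{dt}\|v\|^2_{P(q)}\le C,\qquad\int_s^t\|\lambda\|\le C(1+t-s).
\end{equation}
\end{lemma}
\begin{proof}
By Assumption \ref{as:h} and compactness, there is $\eta>0$ such that the gradients with $h_i(q)\le\eta$ are uniformly linearly independent. A partition of unity gives a smooth field $d(q)$ with $\nabla h_i^\top d\ge1$ for these indices. Fix $C_1>\max|b_i|$ and test the QP with $\mu=f-\kappa\alpha v+C_1d$. The $i$-th constraint function equals $b_i+C_1\nabla h_i^\top d+\alpha^2H_i$, which is positive for every $i$ when $\alpha$ is large.

Hence the QP is feasible, and its minimizer has norm at most $C\alpha$. A tight constraint therefore has $\alpha^2H_i\le C\alpha$. For large $\alpha$, the tight gradients are thus uniformly independent. This gives uniqueness, Lipschitz continuity and $\|\lambda\|\le C\alpha$. Complementarity in \eqref{eq:kkt} yields
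\[
\kappa\alpha\,\lambda^\top V=-\lambda^\top G\lambda-\lambda^\top b-\alpha^2\lambda^\top H\le-c\|\lambda\|^2+C\|\lambda\|\le C .
\]
The derivative of $\|v\|_P^2$ is $2\lambda^\top V$ plus bounded terms. Finally, $\sum_i\lambda_i\le d^\top N\lambda=d^\top P(\dot v-f)$. Integration by parts gives the last bound, because $P(q)d(q)$ is uniformly Lipschitz in time.
\end{proof}

\begin{lemma}\label{lem:short}
For each $R_0$ there are $R,\delta_0>0$ such that, for all large $\alpha$, every solution with $\|x(0)\|\le R_0$ exists and satisfies $\|x\|\le R$ on $[0,\delta_0]$.
\end{lemma}
\begin{proof}
Choose $R$ so that the open ball of radius $R$ contains the compact set defined by $\|(\zeta,q)\|\le R_0+1$ and $\|v\|_P^2\le1+\max_{\|x\|\le R_0}\|v\|_P^2$. By \eqref{eq:energy} and the bounds on $\dot\zeta,\dot q$, the time needed to leave this set is bounded below independently of $\alpha$.
\end{proof}

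The next lemma is the main technical step. It shows that constraints carrying positive forces all become tight after a short time, for any angles between them. Define
\[
\omega_\alpha(x)=\alpha^2\|H_J\|+\alpha\|V_J\| .
\]
\begin{lemma}[Capture]\label{lem:capture}
Let $\Omega$ be a compact set of states on which $G_{JJ}$ is invertible and $\ell^J>0$. There are $\eta_1,\eta_2,C,c>0$ with the following properties. Let $\alpha\ge1$, and let $x$ be a solution that, on $[t_1,t_2]$, stays in $\Omega$ and has $\lambda_i=0$ for $i\notin J$.
\begin{enumerate}
\item If $\omega_\alpha(x(s))\le\eta_1$ for some $s\in[t_1,t_2]$, then, for $t\in[s,t_2]$,
\[
\|\lambda_J(t)-\ell^J(x(t))\|+\omega_\alpha(x(t))\le Ce^{-c\alpha(t-s)}\,\omega_\alpha(x(s)).
\]
\item If $r:=\|H_J(t_1)\|+\|V_J(t_1)\|\le\eta_2$ and $t_2\ge t_1+C\sqrt r$, then $\omega_\alpha(x(s))\le\eta_1$ for some $s\in[t_1,t_1+C\sqrt r]$.
\end{enumerate}
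\end{lemma}
\begin{proof}
Assume $J\ne\emptyset$, and drop the index $J$. Then
\begin{equation}\label{eq:reduced}
\dot H=V,\qquad\dot V=G(\lambda-\ell),\qquad0\le\lambda\perp G(\lambda-\ell)+\kappa\alpha V+\alpha^2H\ge0 .
\end{equation}

\textbf{Statement 1.} While $\omega_\alpha$ is small, the vector $\ell-G^{-1}(\kappa\alpha V+\alpha^2H)$ is positive. It is then the unique solution $\lambda$ of \eqref{eq:reduced}, and $\ddot H+\kappa\alpha\dot H+\alpha^2H=0$. In the time $\alpha t$, the pair $(\alpha^2H,\alpha V)$ obeys a fixed exponentially stable linear system. The claim follows for small $\eta_1$.

\textbf{Statement 2.} \emph{Step 1: an energy identity.} Let
\[
E=\tfrac12V^\top G^{-1}V+\ell^\top\Big(H+\frac{V}{\kappa\alpha}\Big).
\]
On $\Cset_\alpha$ we have $H+V/(\kappa\alpha)\ge H/2$, and so $\|V\|^2+\|H\|\le CE$. Complementarity gives $\kappa\alpha\lambda^\top V=-\lambda^\top G(\lambda-\ell)-\alpha^2\lambda^\top H$. Also, $\|\dot G\|\le C$ and $\|\dot\ell\|\le C(1+\|\lambda\|)$. Differentiating $E$, we obtain
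\begin{equation}\label{eq:dissipation}
|\dot E+D|\le C(1+\|\lambda\|)E,\qquad D:=\frac{\|\lambda-\ell\|_G^2}{\kappa\alpha}+\frac\alpha\kappa\lambda^\top H\ge0 .
\end{equation}
Since $0\le\lambda=\ell+G^{-1}\dot V$, integration by parts gives $\int_s^t\|\lambda\|\le C(t-s+\sup_{[s,t]}\|V\|)$. For $t-s\le1$ this is bounded, so Gr\"onwall's inequality gives the first of the estimates
\begin{equation}\label{eq:window}
E(t)\le CE(s),\qquad\int_s^t\|\lambda\|\le C\big(t-s+\sqrt{E(s)}\big),
\end{equation}
and the second follows from it. Fix $\gamma_0>0$ so small that $\sqrt E\le\gamma_0/\alpha$ implies $\omega_\alpha\le\eta_1$.

\emph{Step 2: reduction to a contraction.} We claim that there are $K,\rho_0>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:contraction}
\gamma_0/\alpha\le\rho:=\sqrt{E(s)}\le\rho_0,\quad s+K\rho\le t_2\quad\Longrightarrow\quad E(s+K\rho)\le\theta^2E(s).
\end{equation}
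Since $E(t_1)\le Cr$, we can iterate \eqref{eq:contraction} from $t_1$ when $\eta_2$ is small. The level $\sqrt E\le\gamma_0/\alpha$ is then reached within time $K\sqrt{E(t_1)}/(1-\theta)$. This is Statement 2.

\emph{Step 3: rescaling.} Fix $K$, and suppose that no $\rho_0,\theta$ work. Then there is a sequence of gains, solutions and times $s$ with $\rho\to0$, $\gamma:=\alpha\rho\ge\gamma_0$ and $\liminf E(s+K\rho)/E(s)\ge1$. Use the time $\tau=(t-s)/\rho\in[0,K]$, and replace $H,V,E$ by $H/\rho^2,V/\rho,E/\rho^2$.

System \eqref{eq:reduced} and the formulas for $E$ and $D$ keep their form, with $\gamma$ in place of $\alpha$. The right-hand side of the inequality in \eqref{eq:dissipation} gains a factor $\rho$. By \eqref{eq:window}, $E$ and $\int_0^K\|\lambda\|\,d\tau$ are bounded. Therefore $\int_0^KD\,d\tau\to0$ and $E\to1$ uniformly. The original state varies by $O(\rho)$ on this window. Along a subsequence, $G$ and $\ell$ thus converge uniformly to constants $G_0\in\mathbb S_+^{|J|}$ and $\ell_0>0$.

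If $\lambda_i>0$, then $\kappa\gamma V_i=-(G(\lambda-\ell))_i-\gamma^2H_i$. It follows that $\lambda_i|V_i|\le C(D+\sqrt{D/\gamma_0})$. Also $\lambda_iH_i\le\kappa D/\gamma_0$. Hence
\begin{equation}\label{eq:vanish}
\int_0^K\lambda_i\,(H_i+|V_i|)\,d\tau\to0\quad\text{for every }i .
\end{equation}

\emph{Step 4: the limit cannot exist.} Let $L=\int_0^\tau\lambda$, and take $\sigma=\tau+\sum_iL_i$ as the independent variable, restricted to $[0,K]$. The functions $\tau,L,H,V$ are uniformly Lipschitz in $\sigma$. Pass to a uniform limit, with weak-$*$ convergence of the derivatives. By \eqref{eq:vanish}, the limit satisfies, almost everywhere, $\tau'\ge0$, $L'\ge0$ and
\[
\tau'+\textstyle\sum_iL_i'=1,\qquad V'=G_0(L'-\tau'\ell_0),\qquad L_i'\,(H_i+|V_i|)=0 .
\]
Since $E\to1$ and $\gamma\ge\gamma_0$, we have $\|V\|\le C$, and $(H,V)$ never vanishes.

A Lipschitz function has zero derivative almost everywhere on its zero set. Thus $L'^\top V'=0$, that is, $\|L'\|^2_{G_0}=\tau'L'^\top G_0\ell_0$. This forces $\|L'\|\le C\tau'$, and so $c\le\tau'\le1$. Using $L'^\top V'=0$ again,
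\[
\tau'\,\ell_0^\top V'=-\|L'-\tau'\ell_0\|^2_{G_0}.
\]
As $(H,V)\neq0$, some $L_i'$ vanishes at almost every $\sigma$. The right-hand side is therefore at most $-c$. Hence $\ell_0^\top V$ decreases by at least $cK$ on $[0,K]$. The constants in this step depend on $\Omega$ but not on $K$. For large $K$ this contradicts $\|V\|\le C$, and \eqref{eq:contraction} is proved.
\end{proof}

\subsection{Proof of Prop. \ref{prop:limits}}
\textbf{Compactness.} By \eqref{eq:energy}, the measures $\lambda_k\,dt$ have bounded mass, and the $v_k$ have uniformly bounded variation. Pass to a subsequence along which $(\zeta_k,q_k)$ converges uniformly, $v_k$ converges pointwise (Helly's theorem), and $\lambda_k\,dt\to\Lambda$ weakly on $[0,T]$. By \eqref{eq:basic}, $\Lambda_i$ is concentrated where $h_i(q)=0$.

Pass to the limit in the integral form of \eqref{eq:kkt} at times that are not atoms of $\Lambda$, and take the right-continuous version $v$. This gives \eqref{eq:mdi}. The oscillation of $v_k$ on $[t-\delta,t+\delta]$ is asymptotically at most $C\delta+C\|\Lambda([t-\delta,t+\delta])\|$. Hence $x_k\tends x$.

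Now fix $t_0\in[0,T)$. Write $I=I(q(t_0))$, and let $P_0,N_0,G_0$ be the values of $P,N_I,G_{II}$ at $q(t_0)$. Let $v^-=v(t_0^-)$, $V^-=N_0^\top v^-$ and $v^*=\Pi^P_\Sset(q(t_0),v^-)$, with $\Lambda^*,V^*$ as in \eqref{eq:impulse}. For small $\delta$ and large $k$, on the window $|t-t_0|\le\delta$ we have $\|q_k-q(t_0)\|\le C\delta$, and only constraints in $I$ can be tight. We restrict $\lambda_k,H_k,V_k$ to these indices.

\textbf{Case (a).} For $w\in T_\Sset(q(t_0))$, we have $N_0^\top w\ge0$. On the window, \eqref{eq:basic} gives
\[
\frac{d}{dt}\tfrac12\|v_k-w\|^2_{P_0}\le C+\lambda_k^\top V_k-\lambda_k^\top N_0^\top w+C\delta\|\lambda_k\|\le C+C\delta\|\lambda_k\| .
\]
By \eqref{eq:energy}, for $s\le t$ in the window,
\begin{equation}\label{eq:fejer}
\|v_k(t)-w\|^2_{P_0}\le\|v_k(s)-w\|^2_{P_0}+C\delta .
\end{equation}
Take $w=v^-$ and non-impact times $s<t_0<t$, with $s=0$ if $t_0=0$. Letting $k\to\infty$ and then $\delta\to0$ gives $v(t_0)=v^-=v^*$.

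\textbf{Case (b).} We show that the filter cannot overshoot the impulse $\Lambda^*$. Assume $I\neq\emptyset$, since otherwise (a) applies. The matrix $G_0$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, and $u=G_0^{-1}\mathbf 1>0$. Choose $\delta$ so that $t_0\pm\delta$ are not impact times, and define on the window
\[
y(t)=\int_{t_0-\delta}^t\lambda_k-\Lambda^*,\qquad z=y+\frac{\lambda_k}{\kappa\alpha_k},\qquad\theta(t)=\max_{i}\frac{y_i(t)}{u_i}.
\]
Integrating $\dot V_k=G\lambda_k+b$ shows that $V_k-V^*-G_0y\to0$ uniformly, as $k\to\infty$ and then $\delta\to0$. Fix $\epsilon>0$. Divide a tight constraint by $\kappa\alpha_k$, and use $\|\lambda_k\|\le C\alpha_k$, $H_k\ge0$ and $V^*\ge0$. For small $\delta$ and large $k$, this gives
\begin{equation}\label{eq:max}
\lambda_{k,i}>0\quad\Longrightarrow\quad(G_0z)_i\le\epsilon .
\end{equation}

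Suppose that $\theta(t)>\epsilon$. We claim that $z\le\theta u$ at this time. Otherwise, $\bar\theta=\max_iz_i/u_i$ exceeds $\theta$ and is attained at an index $i$ with $\lambda_{k,i}>0$. The sign pattern of $G_0$ then gives $(G_0z)_i\ge\bar\theta(G_0u)_i=\bar\theta>\epsilon$, contrary to \eqref{eq:max}.

By the claim, $\dot y_i=\lambda_{k,i}=0$ for every index that attains $\theta$. Thus $\dot\theta=0$ almost everywhere on $\{\theta>\epsilon\}$. Since $\theta(t_0-\delta)\le0$, we have $\theta\le\epsilon$ on the window. In the limit, $y_0:=\Lambda_I(\{t_0\})-\Lambda^*\le0$.

The outgoing rates $V^+=N_0^\top v(t_0)=V^*+G_0y_0$ are nonnegative. Since $\Lambda^{*\top}V^*=0$,
\[
y_0^\top G_0y_0=y_0^\top V^+-\Lambda_I(\{t_0\})^\top V^*\le0 .
\]
Hence $y_0=0$ and $v(t_0)=v^*$.

\textbf{Case (c).} Here $I=J\cup\{j\}$ and $V_J^-=0$. By (a), we may assume $V_j^-<0$.

\emph{Approach.} Just before $t_0$, the limit solves \eqref{eq:sliding}. Extend it to a solution $z$ of \eqref{eq:sliding} on $[t_0-\delta,t_0+\delta]$. For small $\delta$, the function $h_j$ is positive along $z$ before $t_0$ and negative after $t_0$. Moreover, the range of $z$ has a compact neighborhood $\Omega$ on which $G_{JJ}$ is invertible, $\ell^J>0$, and $h_i>0$ for $i\notin I$. On $[t_0-\delta,t_0-\delta/2]$, we have $x_k\to z$ uniformly. Both parts of Lemma \ref{lem:capture} then give $\omega_{\alpha_k}(x_k(t_0-\delta/2))\to0$.

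Let $t_k$ be the first time after $t_0-\delta/2$ at which constraint $j$ is tight, or $x_k$ reaches $\partial\Omega$, or $t=t_0+\delta$. Up to $t_k$, Lemma \ref{lem:capture} shows that $\omega_{\alpha_k}$ and $\lambda_{k,J}-\ell^J$ tend to zero uniformly. By Gr\"onwall's inequality, so does $x_k-z$. This excludes the second alternative for large $k$, and $h_j(q_k)\ge0$ excludes the third. So constraint $j$ is tight at $t_k$, and \eqref{eq:basic} gives $t_k\to t_0$.

The multiplier is still bounded at $t_k$, so $\kappa V_{k,j}+\alpha_kH_{k,j}\to0$ there. Altogether,
\[
v_k(t_k)\to v^-,\qquad V_k(t_k)\to V^-,\qquad\alpha_kH_k(t_k)\to-\kappa V^- .
\]

\emph{Impact.} Set $Y_k(s)=\alpha_kH_k(t_k+s/\alpha_k)$ and $\mu_k(s)=\lambda_k(t_k+s/\alpha_k)/\alpha_k$. The solution of a complementarity problem with a positive-definite matrix is locally Lipschitz in its data. By \eqref{eq:kkt} and Gr\"onwall's inequality, $(Y_k,\mu_k)$ therefore converges on bounded intervals to the unique solution of
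\begin{equation}\label{eq:inner}
Y''=G_0\mu,\qquad0\le\mu\perp Y''+\kappa Y'+Y\ge0,\qquad Y(0)=-\kappa V^-,\quad Y'(0)=V^- .
\end{equation}
Let $\chi$ solve $\chi''+\kappa\chi'+\chi=0$ with $\chi(0)=0$ and $\chi'(0)=1$. Since $\kappa\ge2$, we have $\chi\ge0$. Integrating the equation gives $\int_0^\infty\chi=1$.

We claim that $\mu=\chi\Lambda^*$. For this choice, $Y''=\chi\,(V^*-V^-)$. The function $Y''+\kappa Y'+Y$ then has zero second derivative. At $s=0$, its value is $0$ and its derivative is $V^*$. It therefore equals $sV^*$, and \eqref{eq:inner} follows from \eqref{eq:impulse}. Consequently,
\[
v_k(t_k+s/\alpha_k)\to v^-+\Big(\int_0^s\chi\Big)P_0^{-1}N_0\Lambda^* ,
\]
and the right-hand side tends to $v^*$ as $s\to\infty$.

\emph{Departure.} Apply \eqref{eq:fejer} with $w=v^*$, from $t_k+s/\alpha_k$ to a non-impact time in $(t_0,t_0+\delta)$. Let $k\to\infty$, then $\delta\to0$, and then $s\to\infty$. This gives $v(t_0)=v^*$. \hfill$\blacksquare$

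\subsection{Proofs of Thm. \ref{thm:convergence} and Cor. \ref{cor:iff}}
\begin{lemma}\label{lem:relative}
Let $\hat x$ be a limit as in Prop.~\ref{prop:limits}, and let the Moreau motion $x$ satisfy (R2) at $t_1$. If $\hat x(t_1)=x(t_1)$, then $\hat x=x$ on a right neighborhood of $t_1$.
\end{lemma}
\begin{proof}
Use flat coordinates at $q(t_1)$, and keep only the indices in $I(q(t_1))$. Let $\bar\lambda$ be $\ell^J(x(t))$, padded with zeros, and let $\bar V$ be the gap rates of $x$. On a short interval $[t_1,t_1+\delta]$, condition (R2) gives $\bar V\ge0$, $\bar\lambda^\top\bar V=0$ and $|\dot{\bar\lambda}_i|\le C\bar\lambda_i$. Define
\[
E_k=\tfrac12\|v_k-v\|^2_{P(q_k)}+\|q_k-q\|^2+\|\zeta_k-\zeta\|^2+\bar\lambda^\top H_k .
\]
We have $P(q_k)(\dot v_k-\dot v)=N(\lambda_k-\bar\lambda)+O(\|x_k-x\|)$. By \eqref{eq:basic},
\[
\dot E_k\le CE_k+(\lambda_k-\bar\lambda)^\top(V_k-\bar V)+\bar\lambda^\top V_k=CE_k+\lambda_k^\top V_k-\lambda_k^\top\bar V\le CE_k+C/\alpha_k .
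\]
Apply Gr\"onwall's inequality between non-impact times $t_1<s<t$ of $\hat x$, and let $k\to\infty$. The limit of $E_k(s)$ tends to zero as $s\downarrow t_1$, by right-continuity. Hence $\hat x(t)=x(t)$, and right-continuity extends this to the remaining times.
\end{proof}

\begin{proof}[Proof of Thm. \ref{thm:convergence}]
First suppose that the $x_k$ are uniformly bounded on $[0,T_1]$, with $T_1<T$. Let $\hat x$ be any limit given by Prop.~\ref{prop:limits}. Let $t_1$ be the supremum of the $t\le T_1$ such that $\hat x=x$ on $[0,t)$, and assume $t_1<T_1$. Then $\hat x(t_1^-)=x(t_1^-)$.

If $x$ is regular at $t_1$, case (a) or (c) of Prop.~\ref{prop:limits} gives $\hat x(t_1)=x(t_1)$. Lemma \ref{lem:relative} extends the equality beyond $t_1$. Otherwise, $q(t_1)$ lies outside the closed set $\Oset$. Cases (a) and (b) then show that $\hat x$ is a Moreau motion slightly beyond $t_1$, and tameness again extends the equality. Both cases contradict the choice of $t_1$. All limits therefore equal $x$, and $x_k\tends x$ on $[0,T_1)$.

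It remains to prove boundedness. Fix $T'<T$, and apply Lemma \ref{lem:short} with $R_0=1+\sup_{[0,T']}\|x\|$. It gives boundedness up to $T_1=\min(\delta_0,T')$. If $T_1<T'$, pick a non-impact time $s\in(T_1-\delta_0/2,T_1)$. By the first part, $\|x_k(s)\|\le R_0$ for large $k$. Lemma \ref{lem:short} then gives boundedness up to $\min(T_1+\delta_0/2,T')$. Finitely many such steps reach $T'$.
\end{proof}

\begin{proof}[Proof of Cor. \ref{cor:iff}]
If $\Oset=\emptyset$, every Moreau motion from $\Xset$ is tame by Thm.~\ref{thm:ballard}, and Thm.~\ref{thm:convergence} applies.

Conversely, let $q^0$ be an obtuse corner. By Assumption \ref{as:h}, we may move it slightly and relabel so that $I(q^0)=\{1,2\}$ and $G_{12}(q^0)>0$. Multiplying $h_i$ by a positive constant does not change \eqref{eq:cbf}. We may thus assume $G_{11}=G_{22}=1$ and $G_{12}=\beta>0$ at $q^0$. Take $v^-=-P^{-1}(\nabla h_1+\nabla h_2)$ at $q^0$. Both incoming rates equal $-(1+\beta)$, and \eqref{eq:impulse} gives $\Lambda^*=(1,1)$.

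Choose $q^\epsilon\to q^0$ with $h_1(q^\epsilon)=0<h_2(q^\epsilon)$ for $\epsilon>0$. Let $z^\epsilon$ solve \eqref{eq:nominal} with $z^\epsilon(t_0)=(0,q^\epsilon,v^-)$. Fix $t_0>0$ so small that, for all small $\epsilon\ge0$, we have $h>0$ along $z^\epsilon$ on $[0,t_0)$, and Lemma \ref{lem:short} bounds the solutions of \eqref{eq:cbf} from $z^\epsilon(0)$ on $[0,2t_0]$. Every constrained motion from $z^\epsilon(0)$ equals $z^\epsilon$ before $t_0$.

For fixed small $\epsilon>0$, only face 1 is hit at $t_0$. By Prop.~\ref{prop:limits}(b), every limit as $\alpha\to\infty$ has
\[
\Lambda_1(\{t_0\})=-\nabla h_1^\top(q^\epsilon)v^-/G_{11}(q^\epsilon)>1+\beta/2 .
\]
So there is $\alpha_\epsilon\ge1/\epsilon$ for which the solution from $z^\epsilon(0)$ has $\int_{t_0-\epsilon}^{t_0+\epsilon}\lambda_1\ge1+\beta/2$. As $\epsilon\to0$, a subsequence of these solutions converges to a constrained motion from $z^0(0)\in\Xset$ with $\Lambda_1(\{t_0\})\ge1+\beta/2>\Lambda_1^*$. This motion violates \eqref{eq:law}, so statement 2 fails.
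\end{proof}

\subsection{Proofs of Thm. \ref{thm:stability} and Cor. \ref{cor:mechanical}}
\begin{proof}[Proof of Thm. \ref{thm:stability}]
Let $\Omega$ be a closed ball around $x_*$ on which $G_{JJ}$ is invertible, $\ell^J>0$, and $h_i>0$ for $i\notin J$. By Lemma \ref{lem:qp}, there is $\alpha_0\ge1$ such that, for $\alpha\ge\alpha_0$, we have $\Mset_J\cap\Omega\subset\Cset_\alpha$ and $\lambda_i=0$ on $\Omega\cap\Cset_\alpha$ for $i\notin J$. On $\Mset_J\cap\Omega$ we have $\lambda_J=\ell^J$, so \eqref{eq:cbf} coincides there with \eqref{eq:sliding}. This proves necessity.

For sufficiency, use flat coordinates to write the state as $(H_J,V_J,w)$, with $x_*$ at the origin. Let $\dot w=F(w)$ be the sliding dynamics on $\Mset_J$. Along \eqref{eq:cbf},
\[
\dot w=F(w)+d(t),\qquad\|d\|\le C\big(\|\lambda_J-\ell^J\|+\omega_\alpha\big).
\]
An asymptotically stable equilibrium of a locally Lipschitz field has a smooth strict local Lyapunov function \cite{kurzweil}. Hence $w$ remains small if its initial value and $\sup\|d\|$ are small, and it tends to zero if $d$ does. Combine this with part 1 of Lemma \ref{lem:capture}. For each small $\epsilon$ there is $\bar\eta\in(0,\epsilon)$, independent of $\alpha\ge\alpha_0$, such that
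\begin{equation}\label{eq:trap}
\|x(s)-x_*\|\le\bar\eta,\ \ \omega_\alpha(x(s))\le\bar\eta\quad\Longrightarrow\quad\sup_{t\ge s}\|x(t)-x_*\|\le\epsilon,\ \ x(t)\to x_* .
\end{equation}
Since $\omega_\alpha$ is continuous and vanishes at $x_*$, this is asymptotic stability for each $\alpha\ge\alpha_0$.

\textbf{Proof of Statement 1.} The velocity at $x_*$ is zero. By \eqref{eq:energy}, there are $\delta,\eta>0$, independent of $\alpha$, such that solutions starting within $\eta$ of $x_*$ stay within $\bar\eta$ of it on $[0,\delta]$. Decrease $\eta$ so that part 2 of Lemma \ref{lem:capture} applies with $C\sqrt r\le\delta/2$. Part 1 then gives $\omega_\alpha(x(\delta))\le Ce^{-c\alpha\delta/2}$. For large $\alpha$, \eqref{eq:trap} applies with $s=\delta$.

\textbf{Proof of Statement 2.} Let $\alpha_k\to\infty$ and $x_k(0)\to x_0\in\Kset$, and let $x$ be the tame motion from $x_0$. Given $\epsilon$, take $\eta\le\epsilon$ from Statement 1. Choose a non-impact time $T$ from which $x$ stays within $\eta/2$ of $x_*$. By Thm.~\ref{thm:convergence}, $\|x_k(T)-x_*\|\le\eta$ for large $k$. Thus $x_k(t)\to x_*$ as $t\to\infty$, and $\|x_k-x\|\le2\epsilon$ on $[T,\infty)$. This proves the uniform convergence on $[0,\infty)$.

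If solutions from $\Kset\cap\Cset_\alpha$ failed to converge to $x_*$ for arbitrarily large $\alpha$, compactness of $\Kset$ would give a sequence contradicting the previous paragraph.
\end{proof}

\begin{proof}[Proof of Cor. \ref{cor:mechanical}]
Every minimizer of $U$ on $\Sset$ is a KKT point, so $q_*$ is the unique minimizer. We may assume $U(q_*)\le e'$. The state $x_*=(q_*,0)$ is a strictly complementary equilibrium. On $\Mset_J$ the contact forces do no work, so $\dot{\mathcal E}\le-c\|v\|^2$ along \eqref{eq:sliding}. Sliding equilibria near $x_*$ have $\ell^J>0$, so they are KKT points and equal $x_*$. By LaSalle's principle, $x_*$ is asymptotically stable on $\Mset_J$. Let $\eta$ be given by Statement 1 of Thm.~\ref{thm:stability}, with $\epsilon=1$.

Take $\alpha_k\to\infty$ and solutions with $\mathcal E(x_k(0))\le e'$. While $\mathcal E\le e$, \eqref{eq:basic} gives $\dot{\mathcal E}\le-c\|v_k\|^2+C/\alpha_k$. For large $k$, the solution therefore stays in $\{\mathcal E\le e\}$ on $[0,\sqrt{\alpha_k}]$, and $\int\|v_k\|^2\le C$ over this interval. Hence there are unit subintervals on which $\int\|v_k\|^2\to0$.

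Shift these subintervals to $[0,1]$ and apply Prop.~\ref{prop:limits}. A subsequence converges to a constrained motion with $v=0$. By \eqref{eq:mdi}, its constant position is a KKT point, and so equals $q_*$. Along this subsequence, $x_k$ comes within $\eta$ of $x_*$ and then converges to $x_*$. Thus there is no sequence of non-converging solutions with $\alpha_k\to\infty$.
\end{proof}

\end{document}
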